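# Kernel-Free Change Point Detection Between Independent Gaussian Process Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process change point detector finds the changes that its kernel can express. We determine what it costs to dispense with the kernel. Consider an equispaced series made of independent stationary Gaussian segments with unknown means and covariance functions. We assume only that absolute means and variances are at most $\kappa$, and that the noise variance is at least $1/\kappa$. Let $L=\lceil\log(\kappa m/\alpha)\rceil$. We construct an explicit test whose false alarm probability is at most $\alpha$. Whenever the laws of $m$ consecutive samples before and after the change are at Bhattacharyya distance at least a constant times $L^5$, the test detects the change with probability $0.9$ from $O(m^{3/2}L^4)$ samples. Neither smoothness, mixing, nor a spectral density is required. The exponent $3/2$ is optimal in the worst case. Independence cannot be dropped: for correlated segments, the same guarantee requires at least $\exp(m^{1/4-o(1)})$ samples.

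## 1. Introduction

Monitoring a sensor, a patient or a market means deciding whether new observations follow the same law as earlier ones. For correlated observations, *Gaussian processes* (GPs) are a standard model. A *change point* (CP) then starts a new segment, with a different mean or kernel (Saatçi et al., 2010).

Existing guarantees are tied to a model. Keshavarz et al. (2018) treat mean shifts when the covariance is known or well estimated. Han et al. (2019) derive thresholds for a change between specified kernels, and Isupova et al. (2026) calibrate an online statistic under a given null GP. Fan et al. (2026) consider mean shifts in autoregressive noise. Saha & Ramdas (2026) obtain optimal delays with unknown mean and variance for independent Gaussian observations.

The ADAGA algorithm of Caldarelli et al. (2022) aims further, at changes in both mean and covariance with all hyperparameters inferred. It compares two GP likelihoods on a subwindow of recent data. Its error bounds treat the fitted covariances as fixed, and its authors point out that the chosen kernel determines which CPs can be found.

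This suggests a benchmark and a question. Give an *oracle* the true pre- and post-change laws and a subwindow of $m$ samples. Can a single test, with no kernel at all, find every change that this oracle finds decisively? If so, how many samples does it need?

We show that about $m^{3/2}$ samples suffice, and that in general they are necessary. This form of comparison comes from competitive closeness testing, where Acharya et al. (2012) obtain the same exponent as an upper bound for i.i.d. discrete data.

The closest time series methods compare estimated spectra (Coates & Diggle, 1986; Last & Shumway, 2008; Preuss et al., 2015), under regularity and weak dependence conditions. For spectral densities bounded above and below, the exponent $3/2$ is what minimax $\chi^2$ theory suggests (Ingster & Suslina, 2003; Butucea & Zgheib, 2016), and our first lower bound uses that method.

Arbitrary kernels raise two further obstacles. First, slow components make the spectra of adjacent blocks differ substantially even without a CP. Second, the oracle can distinguish spectral lines much closer together than the resolution of a periodogram. We show that, for independent segments, each obstacle itself produces evidence of the change.

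**Contributions** For equispaced stationary Gaussian segments satisfying the bounds above, we

- give a kernel-free test with finite-sample type I error control;
- prove that, for independent segments, it detects every change whose $m$-sample Bhattacharyya distance exceeds a polylogarithmic threshold, from $m^{3/2}$ samples up to logarithms, also in a stream;
- prove that the exponent $3/2$ is optimal, and that no polynomial suffices for correlated segments.

## 2. Background: Stationary GPs

**The Model Class** For $\kappa\ge2$, let $\mathcal G_\kappa$ be the set of laws of sequences
$$y_t=a+f_t+\epsilon_t,\qquad t\in\mathbb Z.$$
Here $f$ is any centered stationary GP and $\epsilon$ is independent Gaussian white noise. We require $|a|\le\kappa$, $\operatorname{Var}y_t\le\kappa$ and $\operatorname{Var}\epsilon_t\ge1/\kappa$. Every stationary kernel with positive noise belongs to some $\mathcal G_\kappa$, including periodic and long-memory kernels.

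**Filters** Let $\mu$ be the spectral measure of $y$. For a finitely supported sequence $\psi$, write
$$(\psi*y)_t=\sum_u\psi_uy_{t-u},\qquad \hat\psi(\omega)=\sum_u\psi_ue^{-i\omega u},\qquad \|\psi\|_\mu^2=\int|\hat\psi|^2d\mu .$$
The last quantity is the variance of $(\psi*y)_t$. For $\phi$ supported on $\{0,\dots,m-1\}$,
$$\|\phi\|_2^2/\kappa\le\|\phi\|_\mu^2\le\kappa m\|\phi\|_2^2. \tag{1}$$

**The Oracle** Let $P_0,P_1\in\mathcal G_\kappa$. Under $P_i$, let $m$ consecutive samples have density $p_i$, mean $a_i\mathbf 1$ and covariance $\mathbf C_i$. Put $\mathbf C=\mathbf C_0+\mathbf C_1$ and $\boldsymbol\Delta=\mathbf C^{-1/2}(\mathbf C_1-\mathbf C_0)\mathbf C^{-1/2}$. The Bhattacharyya distance is
$$D_m=-\log\int\sqrt{p_0p_1}=\tfrac14(a_1-a_0)^2\,\mathbf 1^T\mathbf C^{-1}\mathbf 1-\tfrac14\log\det(\mathbf I-\boldsymbol\Delta^2). \tag{2}$$
It is nondecreasing in $m$. The smallest sum of error probabilities for testing $p_0$ against $p_1$ lies between $\frac12e^{-2D_m}$ and $e^{-D_m}$. Thus $D_m$ is the oracle's error exponent, up to constants.

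## 3. Kernel-Free CP Detection

This section describes the test and states its guarantees. The proofs are in Appendices A–D.

### 3.1. Problem Setup

We place the candidate CP at time $0$ and observe $y_t$ for $-N<t\le N$.

**Definition 3.1.** The null hypothesis $H_0$ is that the law of $y$ belongs to $\mathcal G_\kappa$. The alternative $H_1$ is that $y_t=x^0_t$ for $t\le0$ and $y_t=x^1_t$ for $t>0$, where $x^0,x^1$ are independent with laws $P_0,P_1\in\mathcal G_\kappa$.

The test receives $m\ge1$, $\kappa\ge2$, $\alpha\in(0,1)$ and an integer constant $A$. Its parameters are
$$L=\lceil\log(\kappa m/\alpha)\rceil,\quad R=AL,\quad \ell=2Rm,\quad \Lambda=A^2R^2,\quad n=\Lambda\ell,\quad\lambda=\kappa\ell,$$
$$q=1000AR\ell,\quad G=Rq,\quad M=G\lceil\sqrt q\,\rceil,\quad W=M+G-1,\quad N=2W.$$

Let $k^{(p)}$ be the $R$-fold convolution of the uniform probability vector on $\{0,\dots,p-1\}$. We use a coarse filter $k=k^{(m)}$ and a fine filter $h=k^{(q)}$.

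### 3.2. Test Statistics

The first statistic looks for a band-limited filter whose output is abnormally large when it crosses the candidate CP.

**Definition 3.2.** Let $\mathcal D$ list the $\ell$ filters $g_u=k_u\cos\theta u$ and $g_u=k_u\sin\theta u$, where $\theta=2\pi j/(Rm)$ and $0\le j<Rm$. For $g\in\mathcal D$, set
$$\mathbf X_t=\big[(g*y)_{t-u}-(g*y)_{t-u-\ell}\big]_{u=0}^{m-1},\qquad \mathbf V_t=\frac1n\sum_{s=t-n+1}^t\mathbf X_s\mathbf X_s^T .$$
The *crossing statistic* is
$$E_{g,t}=\det(\mathbf I+\lambda\mathbf V_t)^{-1/2}\exp\Big\{\tfrac12\mathbf X_t^T(\mathbf V_t+\lambda^{-1}\mathbf I)^{-1}\mathbf X_t\Big\}.$$

For $1\le t\le\ell$, this uses only observed data, since $n+2\ell\le N$.

The second statistic asks whether band powers differ more across the candidate CP than beside it.

**Definition 3.3.** Split the window into four consecutive blocks of length $W$. For $\theta=\pi j/G$ with $3R\le j\le G-3R$, let $z_t=\sum_uh_ue^{i\theta u}y_{t-u}$. Let $Q_b$ be the average of $|z_t|^2$ over the last $M$ times of block $b$, so that it uses only data from that block. With $B(Q,Q')=\log\frac{(Q+Q')^2}{4QQ'}$, put
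$$Z_\theta^-=B(Q_2,Q_3)-B(Q_1,Q_2),\qquad Z_\theta^+=B(Q_2,Q_3)-B(Q_3,Q_4).$$
Divide the frequencies into $6R$ classes according to $j$ modulo $6R$. The *band statistics* of a class $\mathcal C$ are
$$\Phi^\pm_{\mathcal C}=\sum_{\theta\in\mathcal C}Z^\pm_\theta-\Big(2R\sum_{\theta\in\mathcal C}(Z^\pm_\theta)^2\Big)^{1/2}.$$

> **Algorithm 1** Kernel-free test
>
> **Input:** $m,\kappa,\alpha,A$ and $y_{-N+1},\dots,y_N$.
> 1. If $E_{g,t}\ge e^R$ for some $g\in\mathcal D$ and $1\le t\le\ell$, reject $H_0$.
> 2. If $\Phi^\pm_{\mathcal C}\ge2$ for some class and sign, reject $H_0$.
> 3. Otherwise, accept $H_0$.

### 3.3. Error Guarantees

Fix $\beta\in(0,1)$. From now on, $A$ is a sufficiently large integer depending only on $\beta$. The window then satisfies
$$N\le C_\beta\,m^{3/2}L^4,$$
where $C_\beta$ depends only on $\beta$.

**Controlling Type I Errors** The same thresholds work for the whole class.

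**Theorem 3.4.** *Under every law in $\mathcal G_\kappa$, Algorithm 1 rejects with probability at most $\alpha$.*

**Controlling Type II Errors** Our main result places no condition on the form of the change.

**Theorem 3.5.** *For all $P_0,P_1\in\mathcal G_\kappa$ with $D_m\ge A^6L^5$, Algorithm 1 rejects under $H_1$ with probability at least $1-\beta$.*

The oracle needs a distance of order $\log(1/\alpha)$ to make both errors at most $\alpha$, whereas we ask for order $L^5$. For pairs whose distance grows proportionally to $m$, this costs a further polylogarithmic factor in samples.

**Further Discussion of the Two Statistics** If the crossing statistic has no large signal, then truncating a band-limited filter cannot greatly increase its variance. This is a finite-window analogue of the condition of Helson & Szegő (1960). It implies that small frequency shifts barely affect the covariance matrices, so the oracle's information must be visible in band powers.

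Those powers may still fluctuate strongly. However, a large relative variance $v$ forces a covariance of order at least $v^2$ between adjacent blocks. An independent segment removes that covariance, which increases the mean of the band statistic. Summed over bands, this gain compensates for the additional noise.

### 3.4. Streaming

Let $y_1,y_2,\dots$ consist of independent segments with laws in $\mathcal G_\kappa$, and fix $\delta\in(0,1)$. For every time $\tau$ and every power of two $m$, center Algorithm 1 at $\tau$ with $\alpha=\delta/(2\tau^3)$. If $N\le\tau$, run it at time $\tau+N$ and report its window upon rejection. No subwindow size has to be chosen.

**Corollary 3.6.** *With probability at least $1-\delta$, every window ever reported contains a CP. Moreover, there is a constant $C'_\beta$ such that the following holds. Suppose that a CP at $\tau$ satisfies $D_m\ge C'_\beta\log^5(\kappa\tau/\delta)$ for some $m$, and that both adjacent segments have length at least*
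$$C'_\beta\,m^{3/2}\log^4(\kappa\tau/\delta).$$
*Then, with probability at least $1-\beta$, a window centered at $\tau$ is reported within this many steps of $\tau$.*

## 4. Lower Bounds

In both theorems, $c>0$ and $m_0$ are universal constants, $m\ge m_0$, and $1\le D\le m^{1/4}$. A test is any possibly randomized function of $y_{-N+1},\dots,y_N$. The proofs are in Appendix E.

**The Exponent** The power $3/2$ is needed even when the pre-change law is known.

**Theorem 4.1.** *Let $P_0$ be standard white noise and $N\le c\,m^{3/2}/D$. For every test, there is $P_1\in\mathcal G_6$ with $D_m\ge D$ such that the rejection probability under $H_1$ exceeds that under $P_0$ by at most $0.1$.*

**Correlated Segments** Han et al. (2019) also allow a cross-covariance between the segments. This makes kernel-free detection much harder.

**Theorem 4.2.** *Let $N\le\exp(c\,m^{1/4}/\sqrt D)$. There is $P_0\in\mathcal G_6$ with the following property. For every test, some jointly Gaussian sequence follows $P_0$ up to time $0$, follows a law $P_1\in\mathcal G_6$ with $D_m\ge D$ afterwards, and is rejected with probability at most $0.1$ above the rejection probability under $P_0$.*

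Take $D=A^6L^5$, with $\kappa=6$ and $\alpha=\beta=0.1$. The smallest window that achieves the guarantees of Theorems 3.4 and 3.5 is then $m^{3/2+o(1)}$. If correlated segments are allowed, it is at least $\exp(m^{1/4-o(1)})$.

## 5. Conclusion

For independent, equispaced segments in $\mathcal G_\kappa$, the choice of kernel need not restrict which changes of mean or covariance are detectable. Any change that gives the oracle enough polylogarithmic evidence in $m$ samples can be found from about $m^{3/2}$ samples.

The optimality is in the worst case, and particular changes admit faster tests. A restart with an unchanged law has $D_m=0$ and is not covered. We have not optimized constants or logarithms, and we make no empirical claims.

## A. Useful Definitions and Lemmas

The letters $c,C$ denote positive universal constants. We write $\mathrm{poly}$ for any quantity bounded by $(A\kappa m/\alpha)^C$. All parameters in Section 3.1 are $\mathrm{poly}$.

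We have $R=AL$ and $\log(A\kappa m/\alpha)\le L+\log A$. Hence we can choose $A\ge1/\beta$, depending only on $\beta$, so that each of the finitely many such bounds below satisfies
$$\log\mathrm{poly}\le R/10,\qquad \mathrm{poly}\cdot e^{-R/4}\le\min(\alpha,\beta)/10.$$

The filter $k^{(p)}$ is a probability vector supported in $\{0,\dots,Rp-1\}$, and $|\hat k^{(p)}(\omega)|=|\sin(p\omega/2)/(p\sin(\omega/2))|^R$. Therefore
$$\|k^{(p)}\|_2^2\ge\frac1{Rp},\qquad|\hat k^{(p)}|\le1,\qquad|\hat k^{(p)}(\omega)|\le e^{-R}\ \text{ for }9/p\le|\omega|\le\pi. \tag{3}$$

**Lemma A.1.** *Every centered stationary real Gaussian sequence $w$ satisfies*
$$\mathbb E\exp\Big(w_n-\frac1{2n}\sum_{t=1}^nw_t^2\Big)\le1.$$

*Proof.* Let $\boldsymbol\Gamma_j$ be the covariance of $j$ consecutive terms. Put $\mathbf H_j=\mathbf I+\boldsymbol\Gamma_j/n$ and $p_j=\det\mathbf H_j/\det\mathbf H_{j-1}$, with $\det\mathbf H_0=1$. These ratios are the successive one-step prediction variances of $w/\sqrt n$ plus unit white noise. By stationarity, they are nonincreasing.

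We have $\boldsymbol\Gamma_n\mathbf H_n^{-1}=n(\mathbf I-\mathbf H_n^{-1})$ and $(\mathbf H_n^{-1})_{nn}=1/p_n$. By Gaussian integration, twice the logarithm of the expectation equals
$$n(1-1/p_n)-\sum_{j\le n}\log p_j\le n(1-1/p_n-\log p_n)\le0.\qquad\square$$

A centered complex Gaussian sequence is *proper* if $\mathbb E z_tz_s=0$ for all $s,t$.

**Lemma A.2.** *Let $z^0,z^1$ be independent stationary proper Gaussian sequences, with positive variances satisfying $|\log(\sigma_1^2/\sigma_0^2)|\le R$. In Definition 3.3, form $Q_1,Q_2$ from $z^0$ and $Q_3,Q_4$ from $z^1$. Set*
$$d=\frac{\sigma_1^2-\sigma_0^2}{\sigma_1^2+\sigma_0^2},\quad v_0=\frac{\operatorname{Var}Q_1}{\sigma_0^4},\quad v_1=\frac{\operatorname{Var}Q_3}{\sigma_1^4},\quad u=d^2+v_0^2+v_1^2.$$
*Then*
$$\tfrac12\mathbb E(Z^-+Z^+)\ge cu-G^2/M^2,\qquad\mathbb E(Z^\pm)^2\le CR^2u.$$

*Proof.* A normalized block power $Y=Q/\sigma^2$ has the law of $\sum_j\lambda_je_j$. Here the $e_j$ are independent unit exponentials, $\lambda_j\ge0$, $\sum\lambda_j=1$ and $\sum\lambda_j^2=v$. Consequently,
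$$e^{-s}\le\mathbb Ee^{-sY}\le e^{-s+s^2v/2},\qquad s\ge0. \tag{4}$$

*Step 1: an identity for the mean.* Frullani's integral gives
$$B(Q,Q')=\int_0^\infty(e^{-sQ}-e^{-sQ'})^2\,\frac{ds}s.$$
Let $F_0(s)=\mathbb Ee^{-sQ_1}$ and $F_1(s)=\mathbb Ee^{-sQ_3}$. Expand the squares, as for an energy distance (Székely & Rizzo, 2013). Since $Q_2$ and $Q_3$ are independent, $\gamma=\frac12\mathbb E(Z^-+Z^+)$ satisfies
$$\gamma=\int_0^\infty\Big[(F_0-F_1)^2+\operatorname{Cov}(e^{-sQ_1},e^{-sQ_2})+\operatorname{Cov}(e^{-sQ_3},e^{-sQ_4})\Big]\frac{ds}s. \tag{5}$$

*Step 2: the covariance terms.* Consider one of the two sequences. Since $ds/s$ is scale invariant, we may take its variance to be one. Let $\boldsymbol\Gamma$ be the covariance of its $M$ outputs in a block, and $\boldsymbol\Gamma'$ their cross-covariance with the next block. Put
$$\mathbf H=\mathbf I+s\boldsymbol\Gamma/M,\qquad\mathbf J=(s/M)\mathbf H^{-1/2}\boldsymbol\Gamma'\mathbf H^{-1/2}.$$
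We have $\|\mathbf H\|\le1+s$ and $\det\mathbf H\le e^s$. The Gaussian determinant formula shows that the covariance in (5) equals
$$(\det\mathbf H)^{-2}\big[\det(\mathbf I-\mathbf J\mathbf J^*)^{-1}-1\big]\ge e^{-2s}\|\mathbf J\|_F^2\ge\frac{e^{-2s}s^2}{(1+s)^2}\frac{\|\boldsymbol\Gamma'\|_F^2}{M^2}.$$
Thus every term of (5) is nonnegative, and $\|\boldsymbol\Gamma'\|_F^2/M^2\le C\gamma$.

Let $\rho$ be the autocorrelation and $r=\sum_{G\le j<M}|\rho(j)|^2$. For $G\le j<M$, exactly $j-G+1$ entries of $\boldsymbol\Gamma'$ have lag $j$. Since $|\rho|\le1$,
$$r^2\le2\sum_{G\le j<M}(j-G+1)|\rho(j)|^2\le2\|\boldsymbol\Gamma'\|_F^2.$$
Also $v=\|\boldsymbol\Gamma\|_F^2/M^2\le2(G+r)/M$. Applying this to both sequences gives
$$v_0^2+v_1^2\le C(\gamma+G^2/M^2). \tag{6}$$

*Step 3: the first term.* By symmetry and scaling, take $\sigma_0^2\le\sigma_1^2=1$. For $s\in[1/2,1]$, (4) gives $F_1\ge e^{-1}$ and $\log F_0-\log F_1\ge s(|d|-v_1/2)$. Hence $\gamma\ge c(|d|-v_1/2)_+^2$. With (6), this gives $u\le C(\gamma+G^2/M^2)$, which is the first claim.

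*Step 4: the second moment.* We first show that $\mathbb E\log^4Y\le Cv^2$. On $\{Y\ge1/2\}$, use $|\log Y|\le2|Y-1|$ and $\mathbb E(Y-1)^4\le9v^2$.

By (4) and Markov's inequality, the complementary event has probability at most $e^{-1/(8v)}$. On that event, $\log^8Y\le CY^{-1/2}$, and convexity gives $\mathbb EY^{-1/2}\le\sqrt\pi$. By Cauchy–Schwarz, its contribution is at most $Ce^{-1/(16v)}\le Cv^2$.

Now $B(Q,Q')=2\log\cosh(x/2)\le\min(x^2,|x|)$, where $x=\log(Q/Q')$. Split $x$ into the two normalized log powers and the log variance ratio. For each of the three pairs of blocks, this gives
$$B(Q,Q')^2\le C\big[\log^4Y+\log^4Y'+\log^2(\sigma_1^2/\sigma_0^2)\big].$$
The last logarithm is at most $3|d|$ in modulus if $|d|\le1/2$, and at most $2R|d|$ otherwise. The second claim follows. $\square$

**Idealized Outputs** Write a stationary Gaussian sequence as $a+\int e^{i\omega t}\,\xi(d\omega)$. For the frequencies of Definition 3.3, put
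$$\tilde z_t=\int_{|\omega-\theta|<9/q}\hat h(\omega-\theta)e^{i\omega t}\,\xi(d\omega).$$
Since $3\pi>9$, these bands lie inside $(0,\pi)$ and are disjoint within each class. The idealized sequences are therefore stationary, proper, and independent within each class.

Under $H_0$, we apply this construction to $y$. Under $H_1$, we use $x^0$ in blocks 1 and 2, and $x^1$ in blocks 3 and 4. A tilde marks statistics computed from these outputs.

**Lemma A.3.** *Under either hypothesis, with probability at least $1-\min(\alpha,\beta)/10$, we have $|\Phi^\pm_{\mathcal C}-\tilde\Phi^\pm_{\mathcal C}|\le1$ for every class and sign.*

*Proof.* By (3),
$$\mathbb E|z_t-\tilde z_t|^2\le2\kappa^2e^{-2R},\qquad 0\le\operatorname{Var}z_t-\operatorname{Var}\tilde z_t\le\kappa e^{-2R},\qquad\operatorname{Var}\tilde z_t\ge\frac1{2\kappa G}. \tag{7}$$
Each $\tilde Q_b$ is at least one term $|\tilde z_t|^2/M$, and $|\tilde z_t|^2$ is exponential. Hence $\mathbb P(\tilde Q_b<e^{-R/2})\le\mathrm{poly}\cdot e^{-R/2}$. By Markov's inequality, the block average of $|z_t-\tilde z_t|^2$ exceeds $e^{-R}$ with probability at most $\mathrm{poly}\cdot e^{-R}$.

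Take a union bound over frequencies and blocks. Outside these events, $|(Q_b/\tilde Q_b)^{1/2}-1|\le e^{-R/4}$. The function $B$ is 1-Lipschitz in each log power, so each $\Phi^\pm_{\mathcal C}$ changes by at most $\mathrm{poly}\cdot e^{-R/4}\le1$. $\square$

## B. Type I Errors

*Proof of Theorem 3.4.* Under $H_0$, the sequence $\phi^T\mathbf X_t$ is centered, stationary and Gaussian for every $\phi\in\mathbb R^m$. As in the method of mixtures (de la Peña et al., 2009),
$$E_{g,t}=\int\exp\big(\phi^T\mathbf X_t-\tfrac12\phi^T\mathbf V_t\phi\big)\,\mathcal N(d\phi;0,\lambda\mathbf I).$$
Lemma A.1 gives $\mathbb EE_{g,t}\le1$. Step 1 of the algorithm thus rejects with probability at most $\ell^2e^{-R}$.

A stationary proper Gaussian sequence has the same law as its conjugated time reversal. Therefore $(\tilde Q_1,\tilde Q_2,\tilde Q_3)$ and $(\tilde Q_3,\tilde Q_2,\tilde Q_1)$ have the same law, and $\tilde Z^-_\theta$ is symmetric about zero. So is $\tilde Z^+_\theta$.

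For a fixed class and sign, these variables are independent. Following Efron (1969), condition on their moduli. Hoeffding's inequality then gives $\mathbb P(\tilde\Phi^\pm_{\mathcal C}>0)\le e^{-R}$. By Lemma A.3, the total rejection probability is at most
$$(\ell^2+12R)e^{-R}+\alpha/10\le\alpha.\qquad\square$$

## C. Type II Errors

Assume $H_1$. Let $\mu_0,\mu_1$ be the two spectral measures, and put $\mu=\mu_0+\mu_1$. We distinguish two cases, according to whether
$$\mathbb E(\phi^T\mathbf X_t)^2\le\Lambda\big(\|g*\phi\|_\mu^2+\|\phi\|_2^2/\lambda\big)\quad\text{for all }g\in\mathcal D,\ \phi\in\mathbb R^m,\ 1\le t\le\ell. \tag{8}$$
The filter $\psi=g*\phi$ is supported in $\{0,\dots,\ell-1\}$, and
$$\phi^T\mathbf X_t=(\psi*y)_t-(\psi*y)_{t-\ell}.$$

### C.1. A Large Crossing Effect

**Lemma C.1.** *If (8) fails, Step 1 of Algorithm 1 rejects with probability at least $1-\beta$.*

*Proof.* Fix $g,\phi$ violating (8). Choose $t\in\{1,\dots,\ell\}$ to maximize $\mathbb E(\phi^T\mathbf X_t)^2$, and call the maximum $b^2$. At times $s\le0$, the corresponding second moment is at most $4\|\psi\|_\mu^2$. Hence
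$$\mathbb E\,\phi^T(\mathbf V_t+\lambda^{-1}\mathbf I)\phi\le\frac\ell nb^2+4\|\psi\|_\mu^2+\frac{\|\phi\|_2^2}\lambda\le\frac{5b^2}\Lambda.$$
A Gaussian variable with second moment $b^2$, whatever its mean, lies in $[-\varepsilon b,\varepsilon b]$ with probability at most $C\varepsilon$. By this fact, Markov's inequality and Cauchy–Schwarz, with probability at least $1-\beta/2$,
$$\mathbf X_t^T(\mathbf V_t+\lambda^{-1}\mathbf I)^{-1}\mathbf X_t\ge\frac{(\phi^T\mathbf X_t)^2}{\phi^T(\mathbf V_t+\lambda^{-1}\mathbf I)\phi}\ge c\beta^3\Lambda.$$

It remains to bound the determinant. With probability at least $1-\beta/2$, the sum of $|y_s|$ over the window is $\mathrm{poly}$. On that event, the Fourier transform $\hat y$ of the window is bounded by $\mathrm{poly}$. Let $\theta$ be the frequency of $g$. At the times needed, $(g*y)_{s-u}$ is the real or imaginary part of
$$e^{-i\theta u}\int_{-\pi}^{\pi}\hat k(\zeta)\hat y(\theta+\zeta)e^{i(\theta+\zeta)s}e^{-i\zeta u}\,\frac{d\zeta}{2\pi}.$$
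By (3), the range $|\zeta|\ge9/m$ contributes at most $\mathrm{poly}\cdot e^{-R}$. Elsewhere $|\zeta u|\le9$, so the Taylor polynomial of $e^{-i\zeta u}$ of degree $R-1$ has error at most $9^R/R!\le e^{-R}$.

Every $\mathbf X_s$ in $\mathbf V_t$ is thus within $\mathrm{poly}\cdot e^{-R}$ of the span of the $2R$ vectors $(u^j\cos\theta u)_u$ and $(u^j\sin\theta u)_u$, $0\le j<R$. All but $2R$ eigenvalues of $\mathbf V_t$ are then at most $\mathrm{poly}\cdot e^{-2R}$, and the others are $\mathrm{poly}$. It follows that $\log\det(\mathbf I+\lambda\mathbf V_t)\le R^2$.

On both events, $2\log E_{g,t}\ge(c\beta^3A^2-1)R^2\ge2R$. $\square$

### C.2. From the Oracle to Band Powers

Define $(T\phi)_u=u\phi_u$.

**Lemma C.2.** *If (8) holds, then*
$$D_m\le\Lambda/2+L\|\boldsymbol\Delta\|_F^2,\qquad\|T\phi\|_\mu\le7AR\ell\,\|\phi\|_\mu\quad\text{for all }\phi\in\mathbb C^m.$$

*Proof.* Take $g=k$ and $t=\ell$. Then $\mathbb E\phi^T\mathbf X_\ell=(a_1-a_0)\mathbf 1^T\phi$. By (1), (3) and (8), its square is at most $2\Lambda\phi^T\mathbf C\phi$. The mean term in (2) is therefore at most $\Lambda/2$.

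By (1), every eigenvalue $x$ of $\boldsymbol\Delta^2$ satisfies $1-x\ge1/(\kappa^2m)$. Thus
$$-\log(1-x)\le x\,[1-\log(1-x)]\le3Lx,$$
which proves the first claim.

For the second claim, it suffices to treat real $\phi$. Let $b_g^2$ be the right side of (8), so that $b_g\ge\|\psi\|_\mu$. Split $\psi=\psi^{<t}+\psi^{\ge t}$ at index $t$. Independence of the segments gives
$$\operatorname{Var}(\psi*y)_t=\|\psi^{<t}\|_{\mu_1}^2+\|\psi^{\ge t}\|_{\mu_0}^2.$$
For $1\le t\le\ell$, the output $(\psi*y)_{t-\ell}$ uses only pre-change data. By (8) and the triangle inequality, the displayed variance is at most $4b_g^2$. Hence $\|\psi^{\ge t}\|_{\mu_0}\le2b_g$ and $\|\psi^{\ge t}\|_{\mu_1}\le3b_g$. Since $T\psi=\sum_{t=1}^\ell\psi^{\ge t}$,
$$\|T(g*\phi)\|_\mu\le4\ell b_g.$$

Put $S=Rm\|k\|_2^2\ge1$. Discrete Parseval over the $Rm$ frequencies gives, for every real $\phi$,
$$\sum_g\|g*\phi\|_\mu^2=S\|\phi\|_\mu^2,\qquad\sum_g\|(Tg)*\phi\|_\mu^2\le\ell^2S\|\phi\|_\mu^2.$$
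Since $\lambda=\kappa\ell$, (1) also gives $\sum_gb_g^2\le2\Lambda S\|\phi\|_\mu^2$.

Finally, $g*(T\phi)=T(g*\phi)-(Tg)*\phi$. The triangle inequality in the direct sum over $g$ yields
$$\|T\phi\|_\mu\le(4\sqrt{2\Lambda}+1)\,\ell\,\|\phi\|_\mu\le7AR\ell\,\|\phi\|_\mu.\qquad\square$$

For all $2G$ frequencies $\theta=\pi j/G$, $0\le j<2G$, define
$$w_i(\theta)=\int|\hat h(\omega-\theta)|^2d\mu_i(\omega),\qquad d_\theta=\frac{w_1(\theta)-w_0(\theta)}{w_1(\theta)+w_0(\theta)}.$$

**Lemma C.3.** *If (8) holds, then $\sum_\theta d_\theta^2\ge\|\boldsymbol\Delta\|_F^2/3$.*

*Proof.* Let $K=|\hat h|^2/(2\pi\|h\|_2^2)$, a probability density on $[-\pi,\pi]$. Let $\mathbf U_\zeta=e^{i\zeta T}$. For a Hermitian form $\mathbf H$ on $\mathbb C^m$, put
$$\mathcal S(\mathbf H)=\int\mathbf U_\zeta^*\mathbf H\mathbf U_\zeta\,K(\zeta)\,d\zeta.$$
The function $w_i|\hat\phi|^2$ is a trigonometric polynomial of degree below $2G$. Its grid average thus equals its average over the circle, which gives
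$$\phi^*\mathcal S(\mathbf C_i)\phi=\frac1{2G\|h\|_2^2}\sum_\theta w_i(\theta)|\hat\phi(\theta)|^2. \tag{9}$$

Now use coordinates in which $\mathbf C=\mathbf I$, so that $\mathbf C_1-\mathbf C_0=\boldsymbol\Delta$. For $|\zeta|\le9/q$, Lemma C.2 gives $\|\mathbf U_\zeta-\mathbf I\|\le e^{0.063}-1<0.07$. By (3), the remaining $\zeta$ have $K$-mass at most $Ge^{-2R}$. For these, (1) gives $\|\mathbf U_\zeta\|^2\le\kappa^2m$. Consequently,
$$\|\mathcal S(\mathbf H)-\mathbf H\|\le\tfrac14\|\mathbf H\|$$
in both the operator norm and the Frobenius norm.

By (9), there is a matrix $\mathbf F$, with one column for each $\theta$, such that $\mathcal S(\mathbf I)=\mathbf F\mathbf F^*$ and $\mathcal S(\boldsymbol\Delta)=\mathbf F\operatorname{diag}(d_\theta)\mathbf F^*$. Therefore
$$\tfrac34\|\boldsymbol\Delta\|_F\le\|\mathcal S(\boldsymbol\Delta)\|_F\le\|\mathbf F\|^2\Big(\sum_\theta d_\theta^2\Big)^{1/2}\le\tfrac54\Big(\sum_\theta d_\theta^2\Big)^{1/2}.\qquad\square$$

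### C.3. Proof of Theorem 3.5

By Lemma C.1, we may assume (8). Since $D_m\ge A^6L^5=AR^5$, Lemmas C.2 and C.3 give $\sum_\theta d_\theta^2\ge A^2R^4/6$.

The function $d_\theta$ is even and bounded by one in modulus. Restricting to $[0,\pi]$ keeps at least half of this sum. Removing the $6R$ frequencies omitted in Definition 3.3 loses at most $6R$. One of the $6R$ classes therefore satisfies
$$\sum_{\theta\in\mathcal C}d_\theta^2\ge A^2R^3/72-1\ge2AR^3.$$

Apply Lemma A.2 to the idealized outputs in this class. By (7), their log variance ratios are at most $R$ in modulus, and their values of $d$ differ from $d_\theta$ by at most $\mathrm{poly}\cdot e^{-2R}$. Thus $\Psi=\sum_{\theta\in\mathcal C}u_\theta\ge AR^3$.

The class has at most $q$ elements, and $qG^2/M^2\le1$. This is the step that requires a window of order $m^{3/2}$. For at least one choice of sign, Lemma A.2 now gives
$$\mathbb E\sum_{\theta\in\mathcal C}\tilde Z_\theta^\pm\ge c\Psi-1,\qquad\mathbb E\sum_{\theta\in\mathcal C}(\tilde Z_\theta^\pm)^2\le CR^2\Psi.$$
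The summands are independent. By the inequalities of Chebyshev and Markov, with probability at least $1-\beta/2$,
$$\tilde\Phi^\pm_{\mathcal C}\ge c\Psi-1-CR^{3/2}\sqrt{\Psi/\beta}.$$
Since $\Psi\ge AR^3$, the right side is at least $3$ for large $A$. By Lemma A.3, Step 2 rejects with probability at least $1-\beta$. $\square$

## D. Streaming

*Proof of Corollary 3.6.* A test is run only if $m\le N\le\tau$, so at most $\tau$ tests are centered at $\tau$. Theorem 3.4 applies to each window contained in one segment. The probability that any such window is reported is at most $\sum_\tau\delta/(2\tau^2)\le\delta$.

For the second claim, round $m$ up to a power of two, which does not decrease $D_m$. The segment length assumption implies that the rounded value is at most $2\tau$. Hence $L\le C\log(\kappa\tau/\delta)$. For large $C'_\beta$, the window fits inside the two adjacent segments and Theorem 3.5 applies. $\square$

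## E. Lower Bounds

We use the second moment method (Ingster & Suslina, 2003). In each case, it suffices to find a mixture of admissible alternatives within total variation distance $0.1$ of $P_0$ on the window.

Suppose the means agree and $\mathbf C_0^{-1}\mathbf C_1$ has eigenvalues $1+x_j$ with $|x_j|\le1/2$. Then (2) gives
$$D_m=\frac14\sum_j\log\Big(1+\frac{x_j^2}{4(1+x_j)}\Big)\ge\frac1{25}\sum_jx_j^2. \tag{10}$$

### E.1. Proof of Theorem 4.1

Let $p=\lfloor m/2\rfloor$ and $\varepsilon^2=25D/(pm)$. For $s\in\{\pm1\}^p$, put
$$f_s(\omega)=1+2\varepsilon\sum_{j=1}^ps_j\cos j\omega.$$
For uniform signs, $\sup_\omega|\sum_js_j\cos j\omega|\le C\sqrt{p\log p}$ with probability tending to one (Salem & Zygmund, 1954). Condition the prior on this event. For large $m$, we then have
$$\|f_s-1\|_\infty\le r:=C\sqrt{D\log m/m}\le1/2.$$

The centered law with spectral measure $f_s\,d\omega/(2\pi)$ belongs to $\mathcal G_6$. By (10),
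$$D_m\ge\frac{2\varepsilon^2}{25}\sum_{j\le p}(m-j)\ge D.$$

Write its $N$-sample covariance as $\mathbf I+\mathbf H_s$, so that $\|\mathbf H_s\|\le r$. Under $P_0$, the product of the likelihood ratios for $s$ and $s'$ has expectation
$$\det(\mathbf I-\mathbf H_s\mathbf H_{s'})^{-1/2}\le\exp\Big(\varepsilon^2\sum_{j\le p}(N-j)_+s_js_j'+Nr^4\Big),$$
by expansion of the logarithm. The mixture likelihood ratio therefore has second moment at most
$$(1+o(1))\exp\big(\varepsilon^4N^2p/2+Nr^4\big).$$
If $N\le cm^{3/2}/D$ and $D\le m^{1/4}$, the exponent is at most $1000c^2+o(1)$. For small $c$ and large $m$, the second moment is at most $1.04$. The total variation distance is then at most $0.1$. $\square$

### E.2. Proof of Theorem 4.2

**A process that hides a step.** Let $\chi_k=\mathbf 1\{k>0\}$. Its discrete Fourier expansion on $-N<k\le N$ has the form
$$\chi_k=\sum_jc_j\cos(\omega_jk+\varphi_j),\qquad c_j\ge0,\qquad H:=\sum_jc_j\le C\log(2N).$$
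With independent standard Gaussians $\xi_j,\xi'_j$, define
$$\eta_k=\sum_j\sqrt{c_j/H}\,\big[\xi_j\cos(\omega_jk+\varphi_j)+\xi_j'\sin(\omega_jk+\varphi_j)\big].$$
This sequence is stationary with unit variance. Let $\boldsymbol\Sigma$ be the covariance of $\eta$ plus unit white noise on $-N<k\le N$. Cauchy–Schwarz gives $(b^T\chi)^2\le H^2\operatorname{Var}(b^T\eta)$ for every vector $b$. Hence $\chi^T\boldsymbol\Sigma^{-1}\chi\le H^2$.

**The null and the alternatives.** Arrange the series in blocks $\mathbf Y_k=(y_{(k-1)m+1},\dots,y_{km})$. Let the $m$ coordinates of $(\mathbf E_k)_k$ be independent copies of $\eta$ plus unit white noise. Let $\mathbf U\sim\mathcal N(0,\mathbf I_m)$ be independent of them.

Under $P_0$, set $\mathbf Y_k=\mathbf U+\mathbf E_k$. The residue classes modulo $m$ are independent copies of one stationary sequence, so $y$ is stationary and $P_0\in\mathcal G_6$.

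Decompose $\mathbb R^m$ into its real Fourier subspaces, each of dimension one or two. For signs $s$, let $\mathbf O_s$ be the symmetric circulant matrix acting as $s_j$ on subspace $j$. Put $\varepsilon^2=100D/m$, so that $\varepsilon\le1/2$ for large $m$. Define the alternatives by
$$\mathbf Y_k=\mathbf U+\varepsilon\chi_k\mathbf O_s\mathbf U+\mathbf E_k.$$

The vector $(\mathbf I+\varepsilon\mathbf O_s)\mathbf U$ has circulant covariance. The post-change law is therefore stationary, and it belongs to $\mathcal G_6$. The two $m$-sample covariances are $3\mathbf I$ and $2\mathbf I+(\mathbf I+\varepsilon\mathbf O_s)^2$. In (10), we have $\varepsilon/2\le|x_j|\le1/2$, so $D_m\ge m\varepsilon^2/100=D$.

**Indistinguishability.** Reveal $\mathbf U$ and all blocks with $-N<k\le N$, which can only help the test. Given $\mathbf U$, each alternative is a Gaussian mean shift. Let $\mathbf U_j$ be the Fourier projections of $\mathbf U$. For uniform signs, the conditional second moment of the mixture likelihood ratio is
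$$\prod_j\cosh\big(\varepsilon^2\chi^T\boldsymbol\Sigma^{-1}\chi\,\|\mathbf U_j\|^2\big)\le\exp\Big(\tfrac12\varepsilon^4H^4\sum_j\|\mathbf U_j\|^4\Big).$$

The conditional Kullback–Leibler divergence is at most the logarithm of this moment. The law of $\mathbf U$ is the same under both hypotheses, and $\mathbb E\|\mathbf U_j\|^4\le8$. The total divergence is thus at most
$$4m\varepsilon^4H^4\le CD^2\log^4(2N)/m.$$
For small $c$ and large $m$, this is at most $0.02$. Pinsker's inequality completes the proof. $\square$
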